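# Arbitrary Error Curves for the Degree-Corrected Spectral Clustering on Graphs with the Same Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:** The degree-corrected spectral clustering algorithm depends on a parameter $\tau$. Liu, Li and Zhong bounded its error in terms of degrees, conductance and eigenvalues, and used the bound to choose $\tau$. This paper proves a limit on every such approach, already for two clusters. Take finitely many continuous functions from $[0,\infty]$ to $[0,1/2]$ that agree at $0$. We construct large graphs whose errors, as functions of $\tau$, approximate them uniformly. These graphs have only two consecutive degrees, the same optimal partition, and the same spectrum for every $\tau$. If the functions vanish at $0$, the graphs are also well-clustered. Consequently, every rule that chooses $\tau$ from degrees, conductance and eigenvalues misclassifies almost half of some graph on which another $\tau$ is almost perfect.

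**Keywords:** spectral clustering; degree-corrected Laplacian; degree-similar graphs; conductance; lower bound

## 1. Introduction

Spectral clustering detects communities by mapping the nodes of a network to the rows of an eigenvector matrix and grouping these rows. Let $G=(V,E)$ be a connected simple graph with $n$ nodes, adjacency matrix $W$, degree matrix $D=\mathrm{diag}(d_v)$ and average degree $\bar d$. The regularized spectral clustering algorithm (RSC) uses the matrix

$$L_\tau=(D+\tau I)^{-1/2}W(D+\tau I)^{-1/2},$$

whose eigenvalues we denote by $\lambda_1(\tau)\ge\lambda_2(\tau)\ge\cdots$. The case $\tau=0$ is the algorithm of Ng, Jordan and Weiss (NJW) [1].

Chaudhuri et al. [2] and Qin and Rohe [3] analyzed degree correction in random graph models, and the latter recommended $\tau=\bar d$. Qing and Wang [4] computed $\tau$ from the extreme degrees, while Dall'Amico et al. [5] computed it from the eigenvalues of the matrices $(r^2-1)I+D-rW$. Joseph and Yu [6] and Zhang and Rohe [7] gave further explanations of why the correction helps.

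Without a random model, the uncorrected algorithms are known to succeed on *well-clustered* graphs, where the optimal conductance $\bar\phi_k(G)$ is sufficiently small compared with $1-\lambda_{k+1}(0)$ [8–10]. Liu, Li and Zhong [11] carried this analysis over to RSC. Their bound on the relative error of each cluster is $264k\alpha\Psi\mu_{\max}/\mu_{\min}$, provided this number is at most $1/2$. Here $\alpha$ is the approximation ratio of $k$-means, $\mu_{\max}$ and $\mu_{\min}$ are the extreme cluster volumes, and

$$\Psi=\frac{1}{1-\lambda_{k+1}(\tau)}\Big(1-\frac{d_{\min}(1-\bar\phi_k(G))}{d_{\max}+\tau}\Big).$$

They then selected $\tau$ from the degrees and the curve $\tau\mapsto\lambda_{k+1}(\tau)$. Recently, Li et al. [12] gave bounds of the same kind for several related algorithms.

One may hope that a sharper bound, perhaps using all the eigenvalues for all $\tau$, would always lead to a good $\tau$. This paper shows that it cannot. For $k=2$, the error of RSC can follow any continuous curve, to any accuracy. Moreover, finitely many curves with a common value at $0$ can be realized on graphs that agree in all the quantities above.

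The closest earlier work that we know is of two kinds. Guattery and Miller [13] used long, thin subgraphs to make spectral partitioning fail for a fixed matrix. Wang et al. [15] and Godsil and Sun [16] used the switching of Godsil and McKay [14] to construct *degree-similar* graphs, whose pairs $(W,D)$ are simultaneously similar. We use both ideas. We also use two standard tools for Schrödinger operators: the ground-state transform and Agmon's description of decay by a shortest-path distance [17]. What is new is the control of the output for all $\tau$ at once, together with a way to replace the whole error curve by switching.

Section 2 fixes the notation. Section 3 constructs the graphs and proves the main result, and Section 4 applies it to the choice of $\tau$. Sections 5 and 6 contain the conclusions and a discussion of their scope.

## 2. Preliminary

For $S\subseteq V$, let $\mu(S)=\sum_{v\in S}d_v$ and $\phi(S)=|E(S,V\setminus S)|/\mu(S)$. A partition $\{S_+,S_-\}$ is *optimal* if it minimizes $\frac12(\phi(S_+)+\phi(S_-))$, and the minimum is denoted by $\bar\phi_2(G)$.

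**Algorithm 1** (RSC with $k=2$).

1. Take orthonormal eigenvectors for the two largest eigenvalues of $L_\tau$. For $\tau=\infty$, use $W$.
2. Normalize the rows of the resulting $n\times2$ matrix, obtaining unit vectors $F(v)$.
3. Return a partition $\{A_+,A_-\}$ with centers $z_\pm$ whose cost $\sum_{\sigma=\pm}\sum_{v\in A_\sigma}d_v\|F(v)-z_\sigma\|^2$ is at most $\alpha$ times the minimum.

A *run* is any execution of these steps. Our degrees differ by a factor of at most $4/3$, so unweighted $k$-means is covered by replacing $\alpha$ with $4\alpha/3$. When the optimal partition is unique, the *error* of a run is

$$\min\{\mu(A_+\Delta S_+),\ \mu(A_+\Delta S_-)\}/\mu(V)\in[0,1/2].$$

Every node of our graphs will be *low*, of degree $d$, or *high*, of degree $d+1$. Put

$$s=\frac{\tau}{d+1+\tau}\in[0,1].$$

Let $M=\mathrm{diag}(m_v)$, where $m_v=d+s$ for low nodes and $m_v=d+1$ for high nodes. For finite $\tau$, we have $M=(1-s)(D+\tau I)$. Consider the problem

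$$Wx=(1-\nu)Mx,$$

with eigenvalues $\nu_1\le\nu_2\le\cdots$ and $M$-orthonormal eigenvectors $x_1,x_2,\dots$. Then $\lambda_t(\tau)=(1-s)(1-\nu_t)$ for finite $\tau$. For all $\tau$, the vector $F(v)$ is the normalization of $p(v)=(x_1(v),x_2(v))$, and we may assume $x_1>0$. The $\nu_t$ are the min–max values of $\mathcal E_s(x)/x^TMx$, where

$$\mathcal E(x)=\sum_{uv\in E}(x(u)-x(v))^2,\qquad \mathcal E_s(x)=\mathcal E(x)+s\sum_{v\text{ low}}x(v)^2.$$

We use three standard facts.

- For $d\ge3$, there are $d$-regular graphs of every large even order whose Laplacian gap is at least a positive constant [18]. We call them expanders.
- A bounded-degree graph with edge expansion $h$ has Laplacian gap $\Omega(h^2)$ (Cheeger's inequality [19]).
- A reversible walk started at $X$ reaches $Y$ before returning to $X$ with probability equal to their effective conductance divided by the total conductance at $X$ [20].

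For integers $r\ge1$, define $\kappa_r(s)=\operatorname{arccosh}(1+rs/2)=2\operatorname{arsinh}(\sqrt{rs}/2)$. A *profile* is a finite sum $a=\sum_ra_r\kappa_r$ with non-negative dyadic rational coefficients and $a_1\ge1$. Every profile is increasing and vanishes at $0$.

**Lemma 1.** *Every continuous function on $[0,1]$ that vanishes at $0$ is a uniform limit of differences of profiles.*

**Proof.** It suffices to show that the $\kappa_r$ span a dense subspace. Indeed, we can then round the coefficients, separate them by sign, and add $\kappa_1$ to both parts.

Suppose that a finite signed measure $\rho$ on $(0,1]$ annihilates every $\kappa_r$. The function

$$\Phi(z)=\int\operatorname{arsinh}(\sqrt{zs}/2)\,d\rho(s)$$

is holomorphic for $\operatorname{Re}z>0$ and is $O(|z|^{1/2})$ there. Thus $\Phi(z)/(1+z)$ is bounded and vanishes at all positive integers. These zeros violate the Blaschke condition, so $\Phi\equiv0$.

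All odd Taylor coefficients of $\operatorname{arsinh}$ are nonzero. Expanding at $z=0$ therefore gives $\int s^t\sqrt s\,d\rho=0$ for all integers $t\ge0$. Hence $\rho=0$, and the Hahn–Banach theorem finishes the proof. □

## 3. Analysis of RSC Algorithm

Fix integers $d\ge3$ and $N\ge1$, and numbers $\alpha\ge1$ and $0<\epsilon<1$. Let $e_1,\dots,e_N:[0,\infty]\to[0,1/2]$ be continuous, with a common value $e_0$ at $0$. We also regard them as functions of $s$.

The graphs will contain two *cores*, which carry the leading eigenvectors unless $s$ is tiny. Most of the volume will lie in many *blobs*. After row normalization, a blob takes the direction of the core that a killed random walk is much more likely to reach. We prescribe this comparison by means of Lemma 1. Every graph contains the connections for all $N$ curves, and a switching decides which of them take effect.

### 3.1. Construction

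**Parameters.** Let $J=\lceil300\alpha/\epsilon\rceil$ and $H=NJ$. For $1\le j\le J$, put $y_j=-1$ if $j\le Je_0$ and $y_j=1$ otherwise. The functions

$$\xi_{ij}(s)=\max\{0,\ y_j(Je_i(s)-j)\}$$

vanish at $0$. By Lemma 1, there are profiles $a_{ij},b_{ij}$ with

$$|a_{ij}-b_{ij}-7\log(d+1)\,\xi_{ij}|\le0.1\quad\text{on }[0,1].\tag{1}$$

Let $R$ be the profile $\sum_{i,j}a_{ij}$.

Let $\ell$ tend to infinity through powers of two. The positive constants $c,C$ and all asymptotic notation may depend on the data fixed so far, but are uniform in $s$. We distinguish Case I, $e_0=0$, and Case II, $e_0>0$. Set

$$w=2d\cdot2^\ell,\qquad \Lambda=\begin{cases}\ell&\text{in Case I},\\2^\ell&\text{in Case II},\end{cases}\qquad T=\Lambda^4.$$

**Cells.** A *cell* is a numbered set of nodes, declared low or high, whose size is $2d$ times a power of two. To *join* two cells of equal size, match the nodes with equal numbers. To join a cell to one twice as large, connect node $t$ to nodes $2t-1$ and $2t$. A *chain* is a sequence of consecutively joined cells. We use the following pieces.

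- A *junction* is a high cell of size $w$.
- A *wire* with profile $a$ is a chain of cells of size $w$. For $r=1,2,\dots$ in turn, it has $a_r\ell$ blocks, each made of one low cell followed by $r-1$ high cells.
- An *hourglass* of depth $t$ is a chain of low cells of sizes $w,w/2,\dots,w/2^t,w/2^t,\dots,w/2,w$. Its middle join is its *waist*. It is a *bridge* if $t=\ell$ and a *neck* if $t=\log_2\ell$.
- A *tie* is a chain of $2^\ell$ low cells of size $w$.
- A *bulb* is a chain of cells of sizes $w,2w,\dots,Tw$. The first is its *root*, and the last, which is high, is its *crown*. It is a *core* if its other cells are high and a *blob* if they are low.

The joins below give each low node at most three neighbors and each high node at most four. We complete the degrees to $d$ or $d+1$ by a regular graph inside each cell, depending only on the size of the cell and the missing degree. In the crowns we use a $d$-regular expander. The cells then form an equitable partition: nodes in the same cell have equally many neighbors in any given cell.

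**Splitters.** A *splitter* has twelve junctions: an *inlet*, a *stub*, four *outlets* numbered $1$ to $4$, and a cell $Z_{tt'}$ for each pair $\{t,t'\}\subset\{1,2,3,4\}$. Wires with profile $R$ run from $Z_{tt'}$ to outlets $t$ and $t'$. It has two states.

- If it is *open*, the inlet is joined to $Z_{12},Z_{13},Z_{14}$ and the stub to $Z_{23},Z_{24},Z_{34}$.
- If it is *closed*, the two triples are exchanged.

In an open splitter, every outlet can be reached from the inlet through a single wire. In a closed splitter, outlet $1$ cannot.

**Selectors.** Take a complete 4-ary tree with $H$ levels of internal vertices, called *sites*. At each site place $N$ splitters, one for each *line* $l=1,\dots,N$. Join outlet $t$ of line $l$ to the inlet of line $l$ at child $t$. At the top site, join the inlet of line $l$ to a new junction, called *port* $l$.

At each leaf of the tree, place a chain of $N$ junctions, and join the $l$-th one to the incoming outlet of line $l$. Join the first one also to the root of a new blob. The resulting structure, including its blobs, is a *selector*.

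Give each level a type in $\{1,\dots,N\}$, using every type $J$ times. In *state* $0$, the splitters at a level of type $t$ are closed on line $t$ and open on the other lines. *State* $i\ge1$ is obtained from state $0$ by reversing every splitter at the levels of type $i$.

A blob is *$i$-good* if its address in the tree has digit $1$ at some level of type $i$. All but a fraction $(3/4)^J\le2/J$ of the blobs are $i$-good. In state $i$, the following holds.

**(A)** *Inside a selector, the least number of wires on a route from an $i$-good blob to port $i$ is $H$. For every other port it is at least $H+1$.*

Indeed, a route from a port needs a wire at every level. If it has only $H$ wires, it descends along one line and follows the address of the blob. Line $i$ is open everywhere. Every other line is closed at all levels of type $i$, and so cannot follow the digit $1$ there.

**The graph $G_i$.** For each sign $\sigma=\pm$, take one core and $J$ selectors $(\sigma,1),\dots,(\sigma,J)$ in state $i$. Join the root of the core to the first cell of a chain of junctions, called *hub* $\sigma$. The hub has one junction for each of the following links that starts there. For all $\sigma,j,l$, add:

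- a *near link* from hub $\sigma$ to port $l$ of selector $(\sigma,j)$, made of a wire with profile $a_{lj}$, followed in Case II by a junction and a neck;
- a *far link* from hub $-\sigma$ to the same port, made of a wire with profile $b_{lj}$, a junction and a bridge.

In Case II, also add a tie from hub $\sigma y_j$ to port $1$ of selector $(\sigma,j)$. Both signs are treated identically, so exchanging them is an automorphism, called the *mirror*.

The graph is connected and simple, and it has the following properties.

**(B)** We have $n\asymp wT$ and $\log n\asymp\ell$. There are $O(1)$ pieces, and there are $O(\Lambda)$ cells outside the bulbs. Every cell outside the cores is within $O(1)$ joins of a low cell.

**(C)** Deleting all waists leaves two components $S_+,S_-$ of equal volume. Core $\sigma$ lies in $S_\sigma$, and selector $(\sigma,j)$ lies in $S_{\sigma y_j}$. These sets and the number $\chi_0=|E(S_+,S_-)|$ do not depend on $i$. We have $\chi_0=O(w/\ell)$, and $\chi_0=O(1)$ in Case I.

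**(D)** Deleting all bridges and ties leaves two components $U_+,U_-$. The component $U_\sigma$ contains core $\sigma$ and the selectors $(\sigma,j)$.

The reciprocals of the edge counts of the joins in $U_\sigma$ sum to $O(\ell/w)$. Hence, if $x$ is constant on cells, the Cauchy–Schwarz inequality gives

$$(x(u)-x(v))^2\le\frac{C\ell}{w}\,\mathcal E_{U_\sigma}(x)\qquad(u,v\in U_\sigma),\tag{2}$$

where $\mathcal E_{U_\sigma}$ counts only the edges inside $U_\sigma$.

Finally, let $g_0$ equal $\sigma$ on $U_\sigma$. Extend it constantly up to the waist of each bridge and linearly along each tie. Then $g_0$ is odd under the mirror, and

$$\mathcal E(g_0)=O(1).\tag{3}$$

### 3.2. The Spectra and the Optimal Partition

**Lemma 2.** *The graphs $G_1,\dots,G_N$ have the same degree matrix $D$, and their adjacency matrices are conjugate by orthogonal matrices that commute with $D$.*

**Proof.** We pass from $G_0$ to $G_i$ one level at a time, and within a level one site at a time. At each step, all $N$ splitters at one site are reversed, and the four subtrees below that site are identical. No degree changes.

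Let $W'$ be the adjacency matrix without the edges from the inlets and stubs of this site to its $Z$-cells. The symmetric group on $\{1,2,3,4\}$ permutes the outlets, $Z$-cells, wires and subtrees of the site, preserving the numbering within cells. It fixes all other nodes. This action commutes with $W'$ and $D$.

Let $P$ be the average of its permutation matrices. Then $Q=2P-I$ is symmetric and orthogonal, and it commutes with $W'$ and $D$. We have

$$W=W'+\sum_u(\mathbf 1_u\mathbf 1_{B_u}^T+\mathbf 1_{B_u}\mathbf 1_u^T),$$

where $u$ runs over the nodes of these inlets and stubs, and $B_u$ consists of three of the six nodes of an orbit. The matrix $Q$ fixes $\mathbf 1_u$ and maps $\mathbf 1_{B_u}$ to the indicator of the other three nodes. Thus $QWQ$ is the adjacency matrix after the reversal. □

**Lemma 3.** *For large $\ell$, the unique optimal partition of $G_i$ is $\{S_+,S_-\}$. In Case I, $\bar\phi_2(G_i)=O(1/n)$ and $1-\lambda_3(0)\ge c(\log n)^{-8}$.*

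**Proof.** Call a cell *wide* if its size is at least $w$. Let $A\subset V$ cut $\chi$ edges, of which $\chi'$ have both ends in wide cells. Put $\rho(X)=|A\cap X|/|X|$. A join with $\gamma$ edges between $X$ and $Y$ contains at least $\gamma|\rho(X)-\rho(Y)|$ cut edges.

The wide cells of $S_\sigma$ are connected by joins with at least $w$ edges, and one of them carries an expander. Hence there is $\theta_\sigma\in\{0,1\}$ with

$$|\rho(X)-\theta_\sigma|\le C\chi'/w\quad\text{for every wide }X\subset S_\sigma.\tag{4}$$

Each of the $O(\ell)$ other cells $X\subset S_\sigma$ is connected to a wide cell of $S_\sigma$ by joins with at least $|X|$ edges. It therefore satisfies $|\rho(X)-\theta_\sigma|\le C\chi/|X|$. Summing over the cells, $\mathbf 1_A$ differs from $\theta_\sigma$ on at most $CT\chi$ nodes of $S_\sigma$. Only edges inside $S_\sigma$ were used, so the induced graph on $S_\sigma$ has edge expansion at least $c/T$.

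The average conductance of $\{A,V\setminus A\}$ is at least $2\chi/\mu(V)$, while that of $\{S_+,S_-\}$ is $2\chi_0/\mu(V)=O(1/(\ell T))$. Suppose that $A$ is optimal, so that $\chi\le\chi_0$. If $\theta_+=\theta_-$, one part has conductance at least $c/T$, which is impossible. Thus $\theta_+\ne\theta_-$.

Consider an hourglass between $S_+$ and $S_-$ whose waist has $\gamma$ edges. By (4), its joins contain at least $\gamma(1-C\chi'/w)$ cut edges, none of them counted in $\chi'$. Since $\chi_0=o(w)$,

$$\chi_0\ge\chi\ge\chi'+\chi_0(1-C\chi'/w)\ge\chi_0+\chi'/2.$$

So $\chi'=0$, and equality holds throughout. The waist is the unique smallest join of an hourglass, so the cut consists exactly of these waists. This proves uniqueness.

In Case I, Cheeger's inequality gives $\mathcal E(x)\ge cT^{-2}\|x\|^2$ whenever $x$ has mean zero on both $S_+$ and $S_-$. The min–max principle and $T=\ell^4$ give the bound on $1-\lambda_3(0)$. The bound on $\bar\phi_2$ follows from (C). □

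### 3.3. The Spectral Embedding

We now work in one graph $G_i$. Put $s_*=\sqrt\ell/T$.

For $x\in\mathbb R^V$, let $\bar x$ equal, on each bulb, the mean of $x$ over its crown, and let $\bar x=0$ outside the bulbs. Let $\hat x$ equal $\bar x$ on the cores and $0$ elsewhere.

**Lemma 4.** *For all $x$ and $s$,*

$$\|x-\bar x\|^2\le C\Lambda^2\mathcal E(x)+\frac{C\Lambda}{T}\|x\|^2,\tag{5}$$

$$s\|x-\hat x\|^2\le C\mathcal E_s(x).\tag{6}$$

*Moreover, $\nu_3\ge cs$ and $\nu_2\le C/T$, and $\nu_2\ell/s=o(1)$ for $s\ge s_*$. For large $\ell$, the vectors $x_1,x_2$ are constant on cells, and their norms outside the bulbs are $o(1)$.*

**Proof.** Let $X,Y$ be joined cells, and let $\mathcal E_{XY}$ be the energy on their join. The triangle inequality, applied over the edges of the join, gives

$$\|f\|_X\le\sqrt{|X|/|Y|}\,\|f\|_Y+\sqrt{\mathcal E_{XY}(f)},\tag{7}$$

where $\|f\|_X$ is the Euclidean norm of $f$ on $X$.

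Take a bulb with crown mean $t$, and put $f=x-t$. The expander gives $\|f\|^2\le C\mathcal E(x)$ on the crown. Iterating (7) toward the root, with the factor $2^{-1/2}$ at every step, and applying Young's convolution inequality gives the same bound on the whole bulb.

From any cell $X$ outside the bulbs, a chain of $O(\Lambda)$ cells of non-decreasing size leads to the root of a bulb. For that bulb, (7) gives $\|f\|_X^2\le C\Lambda\mathcal E(x)$. Also $|X|t^2\le\|x\|^2/T$. Summing over the $O(\Lambda)$ such cells proves (5).

For (6), use the bulb estimate on the cores and the second term of $\mathcal E_s$ on the low cells. For each remaining cell, use (7) along $O(1)$ joins to a low cell. Each cell and join is used $O(1)$ times. Since $\hat x=0$ imposes two linear conditions, (6) implies $\nu_3\ge cs$.

The indicators of the two cores show that $\nu_2\le C/T$. If $s\ge\ell^{-2}$, this gives $\nu_2\ell/s\le C/\ell$. If $s\le\ell^{-2}$, use instead the two vectors that equal $1$ on a core and its hub and decrease linearly to $0$ along the first $\ell$ cells of each link or tie at that hub. They have $\mathcal E_s=O(w/\ell)$, so $\nu_2\le C/(\ell T)$. For $s\ge s_*$, this gives $\nu_2\ell/s\le C/\sqrt\ell$.

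By (5), every eigenvector with $\nu\le\nu_2$ satisfies $\|x-\bar x\|=o(\|x\|)$. Averaging over cells commutes with $W$ and $M$. Thus the difference $x'$ between $x$ and its cell average satisfies the same eigenvalue equation and has $\overline{x'}=0$. It follows that $x'=0$. □

**Lemma 5.** *If $s\le s_*$, there are orthonormal $u_+,u_-\in\mathbb R^2$ such that $F(v)=u_\sigma+o(1)$ for all $v\in U_\sigma$.*

**Proof.** Divide the equation for $x_1$ at $v$ by $x_1(v)$, and sum over $v$. This gives the equality in

$$\mathcal E(\log x_1)\le\sum_{uv\in E}\frac{(x_1(u)-x_1(v))^2}{x_1(u)x_1(v)}=\sum_v\big((1-\nu_1)m_v-d_v\big)\le sn\le Cw\sqrt\ell.$$

The Perron vector $x_1$ is invariant under the mirror. By (2), its values on $U=U_+\cup U_-$ therefore differ by a factor of at most $\exp(C\ell^{3/4})$.

The all-ones vector shows that $\nu_1\le s/(d+s)$. Hence, at a low node, $x_1$ is at most its average over the neighbors. All nodes outside $U$ are low, so $x_1$ attains its maximum in $U$.

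For every vector $g$, the ground-state identity reads

$$\mathcal E_s(x_1g)-\nu_1\sum_vm_vx_1(v)^2g(v)^2=\sum_{uv\in E}x_1(u)x_1(v)(g(u)-g(v))^2.\tag{8}$$

The vector $x_1g_0$ is $M$-orthogonal to $x_1$, and its $M$-norm is $1-o(1)$ by Lemma 4. So (3) and (8) give $\nu_2-\nu_1\le C\max x_1^2$.

Now take $g=x_2/x_1$. The left side of (8) is then $\nu_2-\nu_1$, and so $\mathcal E_{U_\sigma}(g)\le\exp(C\ell^{3/4})$. By (2), $g=t_\sigma+o(1)$ on $U_\sigma$ for some number $t_\sigma$.

The squared $M$-norm of $x_1$ on each $U_\sigma$ is $1/2-o(1)$, and both eigenvectors have norm $o(1)$ outside $U$. Orthonormality thus gives $t_++t_-=o(1)$ and $t_+^2+t_-^2=2+o(1)$. Up to the sign of $x_2$, we may take $u_\sigma=(1,\sigma)/\sqrt2$. □

Let $K_\sigma$ be the crown of core $\sigma$. Consider the walk that moves from $v$ to each neighbor with probability $1/m_v$, dies with the remaining probability, and stops on reaching $K=K_+\cup K_-$. Let $h_\sigma(v)$ be its probability of stopping in $K_\sigma$. This function is constant on cells and non-increasing in $s$.

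**Lemma 6.** *If $s\ge s_*$, there are orthonormal $u_+,u_-$ such that, for every node $v$ in a blob, $p(v)$ is a positive multiple of*

$$h_+(v)(u_++o(1))+h_-(v)(u_-+o(1)).$$

**Proof.** By (6), $\|x_r-\hat x_r\|^2\le C\nu_2/s=o(1)$ for $r=1,2$. Let $\mu_0$ be the volume of a core. The matrix with rows $\sqrt{\mu_0}\,p(K_\pm)$ is then within $o(1)$ of an orthogonal matrix, whose rows we call $u_\pm$.

The restriction of $M^{-1}W$ to $V\setminus K$ has non-negative entries and is self-adjoint with respect to $M$. Its norm is thus its largest eigenvalue, which is at most $1-cs$ by (6). So the probability $\pi_t(v,\sigma)$ of stopping in $K_\sigma$ at step $t$ is at most $C\sqrt n(1-cs)^{t-1}$. Solving the eigenvalue equation outside $K$ gives

$$x_r(v)=\sum_\sigma x_r(K_\sigma)\sum_{t\ge1}(1-\nu_r)^{-t}\pi_t(v,\sigma).$$

For $t\le C_1\ell/s$, the factor $(1-\nu_r)^{-t}$ is $1+o(1)$. The later terms of the inner sum total at most $C\sqrt n\,s^{-1}\exp(-cC_1\ell/2)$.

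Both $n$ and $1/s$ are at most $\exp(C\ell)$. A path of length $O(\ell)$ leads from $v$ to $K_\sigma$ without meeting $K_{-\sigma}$, so $h_\sigma(v)\ge\exp(-C\ell)$. For a large constant $C_1$, the inner sum is therefore $(1+o(1))h_\sigma(v)$. □

**Theorem 1** (Structure Theorem)**.** *For every $s\in[0,1]$ and every choice of the eigenvectors of $G_i$, there are orthonormal $u_+,u_-$ such that each node $v$ in an $i$-good blob of selector $(\sigma,j)$ satisfies*

$$F(v)=\begin{cases}u_\sigma+o(1)&\text{if }\xi_{ij}(s)=0,\\ u_{-\sigma}+o(1)&\text{if }\xi_{ij}(s)\ge1.\end{cases}$$

**Proof.** Let $X$ be the junction to which the blob is attached. The walk must pass through $X$, so $h_+(v)/h_-(v)=h_+(X)/h_-(X)$. Fix $s_0\in(0,1)$ with $(H+1)R(s_0)\le0.1$. In the first three steps we assume $s\ge s_0$.

*Step 1: crossing probabilities.* The cell occupied by the walk is a reversible Markov chain with killing. Call the junctions and $K_\pm$ *terminals*. They are connected by *segments*: direct joins, wires, hourglasses, ties, and the cores without their crowns. The blobs are dead ends.

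For a directed segment starting at a junction, let $q$ be the probability that the walk steps into it and reaches the other end before returning. Its *cost* is $-\ell^{-1}\log q$.

For a wire, $q=1/((d+1)z_{\rm end})$. Here $z_0=0$, $z_1=1$, and

$$z_{t+1}=(2+s\mathbf 1_{\{\text{cell }t\text{ is low}\}})z_t-z_{t-1},$$

and $z_{\rm end}$ is the value at the far junction. A block of length $r$ acts on $(z_t,\,z_t-z_{t-1})^T$ by

$$\begin{pmatrix}1+rs&r\\ s&1\end{pmatrix}.$$

This positive matrix has determinant $1$ and trace $2+rs$, so its Perron eigenvalue is $\exp\kappa_r(s)$. Its Perron vector is comparable to $(1,1)^T$, uniformly for $s\in[s_0,1]$. Only $O(1)$ block lengths occur, so a wire with profile $a$ has $q\asymp\exp(-\ell a(s))$. By reversibility, its cost is $a(s)+o(1)$ in both directions. The same computation shows that the cost of a tie tends to infinity.

Direct joins and necks have cost $o(1)$, since their length is $O(\log\ell)$. A core also has cost $o(1)$, since the walk is not killed there and drifts toward the crown.

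All bridges have the same cost $\beta=\beta(s,\ell)$ in both directions, and

$$\log2\le\beta\le3\log(d+1).\tag{9}$$

For the upper bound, walk straight across in $2\ell+3$ steps. For the lower bound, remove the killing. The effective conductance is at most the $2d$ edges of the waist, so $q\le2d/((d+1)w)\le2^{-\ell}$.

*Step 2: reduction to shortest paths.* Let $\delta_\pm$ be the least cost of a simple path of segments from $X$ to $K_\pm$. We claim that

$$h_\pm(X)\asymp\exp(-\ell\delta_\pm).\tag{10}$$

The lower bound follows by crossing the segments of a cheapest path in succession.

For the upper bound, (B) and $s\ge s_0$ show that, from any junction, the walk dies within $O(1)$ steps with probability at least $c$. So it visits each junction $O(1)$ times in expectation. From any terminal, it therefore ever crosses a given directed segment with probability at most $Cq$. The crossings of a successful walk contain a simple path as a subsequence. The strong Markov property and a union bound over the $O(1)$ simple paths give (10).

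*Step 3: comparison of the two cores.* Write $a=a_{ij}(s)$, $b=b_{ij}(s)$ and $\delta'_\pm=\delta_\pm-HR(s)$. Up to additive errors $o(1)$,

$$\min\{a,\ b+2\beta\}\le\delta'_\sigma\le a,\qquad \min\{a,b\}+\beta\le\delta'_{-\sigma}\le b+\beta.\tag{11}$$

The upper bounds use (A) and the two links at port $i$. For the lower bounds, we may ignore paths through ties, so each passage between $U_+$ and $U_-$ costs $\beta$. Consider where a path first leaves the selector.

- At a port other than $i$, it has already paid an extra $R(s)\ge a$, by (A).
- Through the near link of port $i$, it pays $a$.
- Through the far link of port $i$, it pays $b+\beta$ and arrives in $U_{-\sigma}$.

In the first two cases the path is still in $U_\sigma$. This proves (11).

If $\xi_{ij}(s)=0$, then $a\le b+0.1$ by (1), so $\delta_{-\sigma}-\delta_\sigma\ge\log2-0.1-o(1)$. If $\xi_{ij}(s)\ge1$, then $a\ge b+2\beta$ by (1) and (9), so $\delta_\sigma-\delta_{-\sigma}\ge\log2-o(1)$. In both cases, (10) and Lemma 6 give the assertion.

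*Step 4: the range $s<s_0$.* Here $a_{ij}(s)\le0.1$, so $\xi_{ij}(s)<1$ by (1). It suffices to show that $F(v)=u_\sigma+o(1)$. For $s\le s_*$, this is Lemma 5.

For $s_*<s<s_0$, comparison with the walk at $s_0$ gives

$$h_\sigma(X)\ge\exp(-(0.1+o(1))\ell).$$

At $s=0$, the function $h_{-\sigma}$ minimizes $\mathcal E$ among vectors equal to $0$ on $K_\sigma$ and $1$ on $K_{-\sigma}$. Comparing it with $(1-\sigma g_0)/2$, its energy is $O(1)$ by (3). By (2) and monotonicity, for all $s$ we have

$$h_{-\sigma}(X)\le C\sqrt{\ell/w}\le\exp(-\ell/3).$$

Lemma 6 again gives the assertion. □

### 3.4. The Error Curves

**Theorem 2** (Main result)**.** *Let $d\ge3$, $\alpha\ge1$ and $0<\epsilon<1$. Let $e_1,\dots,e_N:[0,\infty]\to[0,1/2]$ be continuous, with a common value $e_0$ at $0$. For infinitely many $n$, there are connected simple graphs $G_1,\dots,G_N$ on the same $n$ nodes, with all degrees in $\{d,d+1\}$, such that:*

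1. *They have the same degree matrix $D$. For every finite $\tau\ge0$ their matrices $L_\tau$ are cospectral, and for every real $t$ their matrices $W-tD$ are cospectral.*
2. *They have the same unique optimal partition, whose parts have equal volume, and the same value $\bar\phi_2=o(1)$.*
3. *For finite $\tau$, $\lambda_2(\tau)-\lambda_3(\tau)\ge c\tau/(d+1+\tau)^2-o(1)$.*
4. *For every $i$ and every $\tau\in[0,\infty]$, every run of RSC with $k=2$ on $G_i$ has error within $\epsilon$ of $e_i(\tau)$.*
5. *If $e_0=0$, then $\bar\phi_2=O(1/n)$ and $1-\lambda_3(0)\ge c(\log n)^{-8}$.*

*The constants may depend on $d,\alpha,\epsilon$ and the curves, but not on $n$ or $\tau$.*

**Proof.** Statements 1, 2 and 5 follow from Lemmas 2 and 3. Statement 3 follows from Lemma 4, since $\lambda_2-\lambda_3=(1-s)(\nu_3-\nu_2)$.

Fix $i$ and $\tau$, and write $e=e_i(\tau)$. Call a node *decided* if it lies in an $i$-good blob of a selector $(\sigma,j)$ with $|Je-j|\ge1$. At most two values of $j$ are excluded, at most a fraction $2/J$ of the blobs are not good, and the cores hold at most $1/J$ of the volume. Thus the undecided nodes have volume at most $6\mu(V)/J$.

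A decided node of selector $(\sigma,j)$ belongs to $S_{\sigma y_j}$. For either value of $y_j$, Theorem 1 gives

$$F(v)=\begin{cases}u_{-\sigma y_j}+o(1)&\text{if }j\le Je-1,\\ u_{\sigma y_j}+o(1)&\text{if }j\ge Je+1.\end{cases}\tag{12}$$

Using $u_\pm$ as centers shows that the optimal cost is at most $25\mu(V)/J$. Hence the run has cost at most $25\alpha\mu(V)/J<0.09\mu(V)$.

Each direction $u_\pm$ carries decided nodes of volume at least $0.4\mu(V)$. Each must therefore have a center within distance $1/2$, and these centers are distinct. Name them $z_\pm$ accordingly. A decided node assigned to the other center pays at least $(\sqrt2-1/2-o(1))^2>0.8$ per unit of volume. Such nodes have volume at most $32\alpha\mu(V)/J$.

Let $B$ be the union of the blobs in selectors with $j\le Je$. By (12), the sets $A_+\Delta S_+$ and $B$ differ in volume at most $(32\alpha+6)\mu(V)/J$. Also $|\mu(B)/\mu(V)-e|\le3/J$. Therefore

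$$\left|\frac{\mu(A_+\Delta S_+)}{\mu(V)}-e\right|\le\frac{41\alpha}{J}<\epsilon.$$

The map $t\mapsto\min\{t,1-t\}$ is 1-Lipschitz and fixes $e$, so statement 4 follows. □

Two restrictions in Theorem 2 cannot be relaxed. First, two different degrees are needed, because the embedding of a regular graph does not depend on $\tau$.

Second, the condition $e_0=0$ is needed in statement 5. When the optimal partition has two parts of equal volume, Theorem 1(b) of Mizutani [9] bounds the error at $\tau=0$ by $300\alpha\bar\phi_2/(1-\lambda_3(0))$, provided this number is at most $1/4$. Thus a continuous curve $e:[0,\infty]\to[0,1/2]$ is a uniform limit of error curves of such graphs with $\bar\phi_2/(1-\lambda_3(0))\to0$ **if and only if** $e(0)=0$.

## 4. Limits on Finding an Appropriate τ

By the *spectral data* of a graph we mean $D$, the eigenvalues of all the matrices $L_\tau$ and $W-tD$, the number $\bar\phi_2$, and the volumes of the optimal parts. For $k=2$, these data determine the RSC bounds of [11,12] and the choices of $\tau$ in [3–5,11]. Throughout this section, $k=2$, and $d\ge3$, $\alpha\ge1$ and $0<\epsilon<1$ are fixed.

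### 4.1. Error Bounds

**Corollary 1.** *For every $\tau_0>0$, there are arbitrarily large pairs $G_1,G_2$ with degrees in $\{d,d+1\}$ and identical spectral data, both satisfying statement 5 of Theorem 2, such that:*

- *on $G_1$, the error of RSC is at most $\epsilon$ for all $\tau$;*
- *on $G_2$, it is at least $1/2-\epsilon$ for all $\tau\ge\tau_0$.*

**Proof.** Apply Theorem 2 with $e_1=0$ and $e_2(\tau)=\frac12\min\{1,\tau/\tau_0\}$. □

Hence every valid error bound computed from the spectral data is at least $1/2-\epsilon$ on $G_1$ for all $\tau\ge\tau_0$, although RSC is almost perfect there.

### 4.2. Selection Rules

We allow a rule more information than the spectral data. An *$(m,q)$-rule* receives $m$ complete training graphs with their optimal partitions, and the spectral data of a test graph. It may use randomness and unlimited computation. It proposes $q$ values in $[0,\infty]$.

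**Theorem 3.** *Let $m\ge0$ and $q\ge1$, and let $I\subset(0,\infty)$ be a nonempty open interval. For every $(m,q)$-rule, there are a value $\tau^*\in I$ and a distribution on connected graphs with degrees in $\{d,d+1\}$ such that:*

1. *On every graph in the support, RSC with $\tau^*$ has error at most $\epsilon$.*
2. *If the training and test graphs are drawn independently from this distribution, then with probability at least $1-\epsilon$ all $q$ proposed values give error at least $1/2-\epsilon$ on the test graph.*

*For $m=0$, the distribution is concentrated on one graph.*

**Proof.** Put $b=\max\{1,\lceil2m/\epsilon\rceil\}$ and $N=m+\lceil2qb/\epsilon\rceil$. For the $b$-element sets $B\subset\{1,\dots,N\}$, choose disjoint bounded open intervals $I_B\subset I$ and points $\tau_B\in I_B$. Choose continuous $e_i$ that vanish at $\tau_B$ whenever $i\in B$, and that equal $1/2$ outside $\bigcup_{B\ni i}I_B$. Theorem 2 gives graphs $G_1,\dots,G_N$ with identical spectral data.

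Draw $B$ uniformly, and then draw the training and test indices independently and uniformly from $B$. The test index is among the training indices with probability at most $m/b\le\epsilon/2$.

Condition on the training indices, on the randomness of the rule, and on the test index being new. The proposed values are now fixed. By symmetry, the test index is uniform on at least $N-m$ indices. The proposed values meet at most $q$ of the intervals, so at most $qb$ of the curves are below $1/2$ at any of them. The test curve is one of these with probability at most $qb/(N-m)\le\epsilon/2$.

By averaging, statement 2 holds for some fixed $B$. Statement 1 holds for this $B$ with $\tau^*=\tau_B$. □

In particular, for the rule RSC-$\delta$ of [11], and for any refinement of it based on the spectral data, the worst-case excess error over the best $\tau$ has supremum $1/2$. This is the largest value possible.

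## 5. Conclusions

For two clusters, the error of RSC can approximate any continuous function of the degree correction with values in $[0,1/2]$. This happens on simple graphs with degrees $3$ and $4$, and also on graphs whose degree ratio is as close to one as desired. On balanced well-clustered graphs, the only restriction on a continuous limiting curve is that it vanishes at $\tau=0$. The effect does not come from a crossing of the second and third eigenvalues, because their gap stays bounded away from zero as $n$ grows, for each fixed $\tau\in(0,\infty)$. Different curves can share all their spectral data, so these data cannot identify a good correction in the worst case.

## 6. Discussion

Our graphs are very large, and their size and the constant in their eigengap depend on the prescribed curves. The results do not contradict the main theorem of [11], which assumes that $\Psi$ is small. They also make no claim about random graph models or particular real networks.

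Theorem 3 does not cover methods that inspect the eigenvectors or the edges of the test graph, such as the estimator of Joseph and Yu [6] or edge cross-validation [21]. It shows that some information beyond the spectral data is necessary. We leave open how small the graphs in Theorem 2 can be, and whether the common value at $\tau=0$ can be dropped when the graphs need not be well-clustered.
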